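\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\N}{\mathcal N}
\newcommand{\Scos}{\Sigma^{\mathrm{cos}}}
\newcommand{\one}{\mathbf 1}

\title{Optimality of the cosine configuration for high moments of Gaussian minima and for wide spherical zones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kunisky (2026) conjectured that $\Scos_{ij}=\cos(\pi(i-j)/n)$ minimizes every tail probability and every positive moment of $\min_i|g_i|$, where $g\sim\N(0,\Sigma)$ and $\Sigma$ ranges over $n\times n$ correlation matrices. He proved this conditionally on a volumetric version of Fejes T\'oth's zone conjecture.
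We prove it unconditionally, for every $n\geq3$ and with no restriction on $\Sigma$, for all thresholds $t\geq100\sin(\pi/2n)$ and all moments of order $p>10^4$. In these ranges $\Scos$ is the unique minimizer up to signs and permutations.
We also prove the volumetric zone conjecture for $n$ zones on $\SS^{d-1}$, for all $n,d\geq3$, when their half-width is at least $\frac{100}{\sqrt{10^4+d-2}}\cdot\frac{\pi}{2n}$. This omits at most a fraction $100/\sqrt d$ of the nontrivial widths.
Finally, we obtain the Gaussian comparison at every threshold when $\|\Sigma\|\leq2n/\pi^2$. It follows that Litvak's original conjecture fails for every $n\geq6$ and every $p>0$.
\end{abstract}

\section{Introduction}

Given an $n\times n$ correlation matrix $\Sigma$ and $g\sim\N(0,\Sigma)$, write
\[
 M(\Sigma):=\min_{1\leq j\leq n}|g_j|.
\]
Litvak \cite{Lit18} conjectured that the Gram matrix $\Sigma^\Delta$ of the regular simplex minimizes every positive moment of $M(\Sigma)$.
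Kunisky \cite{Kun26} refuted this for $n=4$ and $p=2$, using the Gram matrix $\Scos$ of the vectors
\[
 v_j:=\left(\cos\frac{(j-1)\pi}{n},\ \sin\frac{(j-1)\pi}{n},\ 0,\dots,0\right),\qquad 1\leq j\leq n.
\]
He then made two conjectures.

\begin{conjecture}[Conjecture 3.1 of \cite{Kun26}]
\label{conj:gauss}
For all $\Sigma$ and $t\geq0$, we have $\PP[M(\Scos)\geq t]\leq\PP[M(\Sigma)\geq t]$. Consequently $\EE[M(\Scos)^p]\leq\EE[M(\Sigma)^p]$ for all $p>0$.
\end{conjecture}

\begin{conjecture}[Conjecture 4.1 of \cite{Kun26}]
\label{conj:zone}
Put $Z(u,\alpha):=\{x\in\SS^{d-1}:|\langle x,u\rangle|\leq\sin\alpha\}$. For all $u_1,\dots,u_n\in\SS^{d-1}$ and $\alpha\in[0,\pi/2]$,
\begin{equation}
\label{eq:zone}
 \sigma_{d-1}\Big(\bigcup_{j=1}^nZ(u_j,\alpha)\Big)\leq\sigma_{d-1}\Big(\bigcup_{j=1}^nZ(v_j,\alpha)\Big).
\end{equation}
\end{conjecture}

Theorem 4.2 of \cite{Kun26} shows that the second conjecture implies the first. Here we prove the following parts of the two conjectures outright, for every $n\geq3$.
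\begin{enumerate}
\item Conjecture~\ref{conj:zone} holds in every dimension $d\geq3$ for $\alpha\geq\frac{100}{\sqrt{10^4+d-2}}\cdot\frac{\pi}{2n}$ (Theorem~\ref{thm:zone}). The conjecture is nontrivial for $0<\alpha<\frac{\pi}{2n}$, so the proportion of widths covered tends to one as $d\to\infty$, uniformly in $n$.
\item For every $\Sigma$, the tail inequality of Conjecture~\ref{conj:gauss} holds for $t\geq100\sin\frac{\pi}{2n}$, and the moment inequality holds for $p>10^4$ (Theorem~\ref{thm:gauss}). The minimizer is unique up to symmetry. The threshold has the same order $1/n$ as the typical value of $M(\Scos)$.
\item If $\|\Sigma\|\leq2n/\pi^2$, then Conjecture~\ref{conj:gauss} holds for $\Sigma$ at all $t$ and $p$ (Theorem~\ref{thm:norm}).
\end{enumerate}
We do not settle either conjecture in its full range. In particular, we do not treat $p=2$ for general $\Sigma$.

The first two results come from one inequality, Theorem~\ref{thm:master}. Our starting point is Bang's argument for the plank theorem \cite{Ban51}, viewed as a volume-preserving piecewise translation as in Bakaev and Polyanskii \cite{BP26}. We translate only in the directions orthogonal to the plane that best fits the $u_j$. What remains is a problem on a circle, which Wirtinger's inequality handles with no loss for the configuration $(v_j)$.

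\paragraph{Organization}
Section~\ref{sec:circle} makes the reduction to circles, and Section~\ref{sec:estimate} estimates the contribution of one circle. Section~\ref{sec:main} deduces the first two results, and Section~\ref{sec:norm} proves the third. Section~\ref{sec:discussion} describes related work and the remaining cases.

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\sigma_{d-1}$ for the uniform probability measure on $\SS^{d-1}$. We put $t_n:=\sin\frac{\pi}{2n}$ and $e_\theta:=(\cos\theta,\sin\theta)$. The symbol $\EE_\theta$ denotes the average over $\theta\in\RR/2\pi\mathbb Z$. Two correlation matrices are \emph{equivalent} if they are conjugate by a signed permutation matrix.

\section{Reduction to circles}
\label{sec:circle}

Throughout Sections~\ref{sec:circle}--\ref{sec:main}, let $n,d\geq3$ and let $u_1,\dots,u_n\in\SS^{d-1}$ have Gram matrix $\Sigma$, with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$. Define
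\[
 \delta:=1-\frac{\lambda_1+\lambda_2}{n},\qquad\kappa:=\frac{\lambda_3}{n}.
\]
Then $0\leq\kappa\leq\min(\delta,\frac13)$, and $\delta=0$ exactly when the $u_j$ lie in a plane.
Use an orthonormal eigenbasis of $\sum_ju_ju_j^\top$, ordered by decreasing eigenvalue, as coordinates, and write $u_j=(a_j,b_j)\in\RR^2\times\RR^{d-2}$. Then
\begin{equation}
\label{eq:pca}
 \sum_ja_jb_j^\top=0,\qquad\sum_jb_jb_j^\top\preceq n\kappa I,\qquad\sum_j|b_j|^2=n\delta.
\end{equation}

For $t,R>0$ and $y\in\RR^{d-2}$, let $m(t,R,y)$ be the fraction of angles $\theta$ for which there are $\epsilon\in\{\pm1\}^n$ and $r>0$ such that $x=(re_\theta,\ y+t\sum_j\epsilon_jb_j)$ satisfies
\[
 |x|^2=R^2+|y|^2\qquad\text{and}\qquad\epsilon_j\langle x,u_j\rangle\geq t\ \text{ for all }j.
\]
By scaling, $m(t,R,y)=m(t/R,1,y/R)$.

\begin{proposition}[Translation across the principal plane]
\label{prop:translate}
Let $x=(w,y)\in\RR^2\times\RR^{d-2}$ be either uniform on a centered sphere or standard Gaussian. Then
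\[
 \PP\Big[\min_j|\langle x,u_j\rangle|\geq t\Big]\geq\EE\,m(t,|w|,y).
\]
\end{proposition}

\begin{proof}
By conditioning on $|x|$, it suffices to treat a sphere. Give the point $(|w|e_\theta,y)$ of the sphere the coordinates $(\theta,y)$. By Archimedes' theorem, surface measure in these coordinates is a constant multiple of Lebesgue measure on the product of a circle and a ball.

The subsets $U_\epsilon:=\{x:\epsilon_j\langle x,u_j\rangle\geq t\text{ for all }j\}$ of the sphere are disjoint, and the left-hand side is the sum of their measures. Every pair $(\theta,y)$ counted on the right-hand side lies in one of the translates $U_\epsilon-(0,t\sum_j\epsilon_jb_j)$, taken in these coordinates. Translation preserves Lebesgue measure, so the inequality follows.
\end{proof}

Now fix $t$ and $y$, and take $R=1$. Let $\mathcal E$ be the union of the edges of the cube $[-t,t]^n$, so a point $s\in\mathcal E$ has $|s_j|=t$ for all but at most one $j$. For $s\in\mathcal E$ put
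\[
 \zeta(s):=\sum_js_jb_j,\qquad X(s):=\langle y,\zeta(s)\rangle,\qquad Y(s):=|\zeta(s)|^2,\qquad\tau(s):=nt^2-|s|^2\in[0,t^2].
\]
Provided that $\tau+2X+Y<1$ on $\mathcal E$, define
\begin{gather*}
 r(s):=\sqrt{1-\tau(s)-2X(s)-Y(s)},\\
 f(s,\theta):=r(s)-\sum_js_j\langle a_j,e_\theta\rangle,\qquad k(\theta):=\min_{s\in\mathcal E}f(s,\theta).
\end{gather*}

\begin{proposition}[Lower bound on one circle]
\label{prop:circle}
If $\tau+2X+Y<1$ on $\mathcal E$, then $m(t,1,y)\geq\EE_\theta\,k(\theta)$.
\end{proposition}

\begin{proof}
Write $\partial_j$ for the derivative along an edge on which $s_j$ varies, and put $x=(r(s)e_\theta,\ y+\zeta(s))$. Differentiating $r^2$ gives $r\partial_jr=s_j-\langle y+\zeta,b_j\rangle$. Hence
\begin{equation}
\label{eq:derivatives}
 \partial_jf=\frac{s_j-\langle x,u_j\rangle}{r},\qquad\partial_j^2f=\frac{|a_j|^2-(\partial_jr)^2}{r}.
\end{equation}
Let $V$ be the closed set of angles at which some vertex $s=t\epsilon$ minimizes $f(\cdot,\theta)$. At such a vertex $\epsilon_j\partial_jf\leq0$, that is, $\epsilon_j\langle x,u_j\rangle\geq t$, for every $j$. Also $\tau(s)=0$, so $|x|^2=1+|y|^2$. Therefore
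\begin{equation}
\label{eq:mV}
 m(t,1,y)\geq\EE_\theta\one_V.
\end{equation}

Let $\psi(\theta):=\frac12(k(\theta)-k(\theta+\pi))$, and let $s$ be any minimizer at any angle $\theta$. Since $r(s)^2+r(-s)^2\leq2$, we have $r(s)+r(-s)\leq2$. Thus
\[
 2\psi(\theta)\geq f(s,\theta)-f(-s,\theta+\pi)=r(s)-r(-s)\geq2r(s)-2.
\]
Together with $\psi(\theta+\pi)=-\psi(\theta)$, this gives
\begin{equation}
\label{eq:psi}
 r(s)\leq1+\psi(\theta),\qquad|\psi|\leq1.
\end{equation}

We claim that, as measures on the circle,
\begin{equation}
\label{eq:curvature}
 k''+k\leq(1+\psi)\one_V.
\end{equation}
The function $k(\theta)-nt\theta^2/2$ is concave, being a minimum of concave functions. So the singular part of $k''$ is nonpositive, and it suffices to check \eqref{eq:curvature} at almost every $\theta$ at which $k$ has a second-order expansion. Fix such a $\theta$ and a minimizer $s$.

The function $f(s,\cdot)$ touches $k$ from above at $\theta$ and satisfies $\partial_\theta^2f+f=r(s)$. By \eqref{eq:psi}, this proves the claim when $\theta\in V$.

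If $\theta\notin V$, then $s$ is interior to an edge, say in direction $j$. Here $a_j\neq0$: otherwise $r^2$ would be affine and $f$ monotone on that edge, and a vertex would also be a minimizer. After discarding finitely many angles, we may therefore assume that $q:=\langle a_j,e_{\theta+\pi/2}\rangle\neq0$. From $\partial_jf=0$ we get $\partial_jr=\langle a_j,e_\theta\rangle$, so \eqref{eq:derivatives} gives $\partial_j^2f=q^2/r$. Also $\partial_j\partial_\theta f=-q$. Move $\theta$ at unit speed and $s_j$ at the constant speed $r/q$. Along this path $f$ touches $k$ from above, and its second derivative at the point of contact is
\[
 (r-f)+2\cdot\frac rq\cdot(-q)+\frac{r^2}{q^2}\cdot\frac{q^2}{r}=-f.
\]
Hence $k''+k\leq0$ at $\theta$, which proves \eqref{eq:curvature}.

Finally, integrate \eqref{eq:curvature} against the nonnegative Lipschitz function $1-\psi$. Since $k-\psi$ has period $\pi$, we obtain
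\[
 \EE_\theta\one_V\geq\EE_\theta[(1-\psi^2)\one_V]\geq\EE_\theta[k+k'\psi'-k\psi]=\EE_\theta k+\EE_\theta[(\psi')^2-\psi^2].
\]
The last term is nonnegative by Wirtinger's inequality, because $\psi$ has mean zero. Combining this with \eqref{eq:mV} finishes the proof.
\end{proof}

\section{Estimate on a single circle}
\label{sec:estimate}

We will bound $1-\EE_\theta k$ by a sum with one term for each zone, so we begin with a single term. For $0<t\leq\frac12$ and $\mu\in[0,1]$, define
\begin{gather*}
 \iota:=\frac{2\arcsin t}{\pi t}\in\Big[\frac2\pi,\frac23\Big],\qquad\omega(z):=1-\sqrt{1-t^2+z^2},\\
 G(h,c):=\frac1t\max_{|z|\leq t}\big[\mu(zh+\omega(z))+zc\big].
\end{gather*}

\begin{lemma}[Contribution of one zone]
\label{lem:one}
For $a\in[0,1]$ and $c\geq0$,
\[
 \EE_\theta\,G(a\cos\theta,c)\leq\mu\big(\iota-0.29(1-a^2)\big)+\frac{1-\mu a^2}{160}+49c^2.
\]
\end{lemma}

\begin{proof}
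Direct maximization gives
\[
 H(h):=\frac1t\max_{|z|\leq t}[zh+\omega(z)]=
 \begin{cases}
 \big(1-\sqrt{(1-t^2)(1-h^2)}\big)/t&\text{if }|h|\leq t,\\
 |h|&\text{if }|h|\geq t.
 \end{cases}
\]
This function is even, convex, $C^1$ and $1$-Lipschitz. Since $t\leq\frac12$, it satisfies $H''\leq\frac4{3t}$, and $H'(h)\geq\min(1,\sqrt3h)$ for $h\geq0$.

Let $J(a):=\EE_\theta H(a\cos\theta)$. With $\varphi=\arcsin t$,
\[
 J(1)=\frac2{\pi t}\Big(\int_0^\varphi(1-\cos\varphi\cos\theta)\,d\theta+t\cos\varphi\Big)=\iota.
\]
For $a\in[0,1]$,
\[
 J'(a)\geq a\,\EE_\theta\big[|\cos\theta|\min(1,\sqrt3|\cos\theta|)\big]=\frac a\pi\Big(\sqrt3\arcsin\frac1{\sqrt3}+\sqrt{\frac23}\Big)\geq0.58a.
\]
Thus $J(a)\leq\iota-0.29(1-a^2)$. It remains to bound $\Delta:=\EE_\theta G(a\cos\theta,c)-\mu J(a)$.

If $\mu a\leq\frac1{10}$, then $\Delta\leq c\leq\frac1{196}+49c^2\leq\frac{1-\mu a^2}{160}+49c^2$.

If $\mu a>\frac1{10}$, put $c'=c/\mu$, so that $G(h,c)=\mu H(h+c')$. The quantity $\frac12(H(h+c')+H(h-c'))-H(h)$ is at most $\min(c',\frac{2c'^2}{3t})$, and it vanishes for $|h|\geq t+c'$. The fraction of angles with $|a\cos\theta|\leq t+c'$ is at most $(t+c')/a$. Since $\cos\theta$ has a symmetric law,
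\[
 \Delta\leq\mu\min\Big(c',\frac{2c'^2}{3t}\Big)\frac{t+c'}a\leq\frac{2\mu c'^2}a=\frac{2c^2}{\mu a}\leq20c^2.\qedhere
\]
\end{proof}

\begin{proposition}[Gain from leaving the plane]
\label{prop:gain}
Let $0<t\leq t_n$ and $y\in\RR^{d-2}$, and put $\eta:=(\frac1n\sum_j\langle y,b_j\rangle^2)^{1/2}$. Then
\begin{equation}
\label{eq:gain}
 m(t,1,y)\geq1-\frac{2n}\pi\arcsin t+\frac{nt}{50}\big(\delta-10^4\eta^2\big).
\end{equation}
\end{proposition}

\begin{proof}
Put $T:=nt$ and $\rho:=T\iota=\frac{2n}\pi\arcsin t$. Then $t\leq\frac12$, $\rho\leq1$ and $T\leq\frac\pi2\rho$. Also $|X|\leq T\eta$ on $\mathcal E$.

\medskip\noindent\emph{Step 1: $r$ is bounded away from zero.}
We may assume that the right-hand side of \eqref{eq:gain} is positive. As $\delta\leq1$, this gives $(T\eta)^2\leq T(1-\rho)/200+T^2/10^4$. Using $T\leq\frac\pi2\rho$ and $\rho(1-\rho)\leq\frac14$, we find
\begin{equation}
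\label{eq:small}
 T\eta\leq0.05,\qquad2T\eta\leq0.178\sqrt{1-\rho}+0.032.
\end{equation}
Let $Q:=1/(3\iota^2)\geq\frac34$. By \eqref{eq:pca}, $Y\leq\frac n3|s|^2=\frac{T^2}3-\frac n3\tau$. Since $n\geq3$,
\[
 Y+\tau\leq\frac{T^2}3=Q\rho^2\leq Q-\frac34(1-\rho).
\]
Adding the second bound in \eqref{eq:small} and maximizing over $\sqrt{1-\rho}$ gives
\[
 \tau+2X+Y\leq Q+0.032+\frac{0.178^2}3\leq Q+0.043.
\]
The standard inequality $\sin^{-2}\varphi\geq\varphi^{-2}+\frac13$, at $\varphi=\arcsin t$, gives $Q\leq\frac{\pi^2}{12}(1-\frac{t^2}3)$. So Proposition~\ref{prop:circle} applies, and $r^2\geq0.1345+0.274t^2$ on $\mathcal E$.

Put $r_0:=\sqrt{1-\tau}\geq\frac{\sqrt3}2$ and $\ell:=1/(r_0+r)$. We have
\[
 r_0+r\geq\sqrt{1-t^2}+\sqrt{0.1345+0.274t^2}\geq1.316.
\]
For the last inequality, the middle expression is concave in $t^2$, so it suffices to check $t^2=0$ and $t^2=\frac14$. Hence
\begin{equation}
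\label{eq:ell}
 \ell\leq0.76,\qquad\ell^2/r_0\leq0.67.
\end{equation}

\medskip\noindent\emph{Step 2: separating the coordinates of $s$.}
Let $F(s):=X(s)/r_0(s)$, which is odd in $s$. The identities $r_0-r=\ell(2X+Y)$ and $2\ell=(1+\ell(r_0-r))/r_0$ give
\begin{equation}
\label{eq:expand}
 r_0-r=F+\Big(\ell+\frac{\ell^2X}{r_0}\Big)Y+\frac{2\ell^2X^2}{r_0}\leq F+\frac5{4T}Y+3T\eta^2.
\end{equation}
The inequality uses \eqref{eq:small}, \eqref{eq:ell}, and $0.76+0.67\cdot0.05<\frac5{2\pi}\leq\frac5{4T}$.

Write $h_j:=\langle a_j,e_\theta\rangle$. By \eqref{eq:pca}, $\sum_jh_jb_j=0$, and so
\[
 Y=\Big|\sum_j\big(s_j-\tfrac65th_j\big)b_j\Big|^2\leq n\kappa\sum_j\big(s_j-\tfrac65th_j\big)^2.
\]
For $|z|\leq t$ we have $3\omega(z)\leq2(t^2-z^2)\leq\frac5{4t}(t^2-z^2)$. Expanding the squares therefore yields
\begin{equation}
\label{eq:Y}
 \frac5{4T}Y\leq\kappa\sum_j\Big(\frac54t-3\omega(s_j)-3s_jh_j+\frac95th_j^2\Big).
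\end{equation}
On $\mathcal E$ we have $1-r_0=\sum_j\omega(s_j)$, because at most one summand is nonzero. Take $\mu:=1-3\kappa\in[0,1]$. Then \eqref{eq:expand} and \eqref{eq:Y} give
\begin{equation}
\label{eq:separate}
 1-f(s,\theta)\leq\mu\sum_j\big(s_jh_j+\omega(s_j)\big)+F(s)+D(\theta),
\end{equation}
where $D(\theta):=\kappa t\sum_j(\frac54+\frac95h_j^2)+3T\eta^2$. The function $D$ has period $\pi$. Since $\sum_j|a_j|^2=n(1-\delta)$, its mean is
\[
 \EE_\theta D=T\big(\kappa(2.15-0.9\delta)+3\eta^2\big).
\]

\medskip\noindent\emph{Step 3: pairing opposite angles.}
On $\mathcal E$ we also have $1/r_0=1+\sum_j\chi(s_j)$, where $\chi(z):=(1-t^2+z^2)^{-1/2}-1$. As $t\leq\frac12$, the function $|\chi'|$ increases on $[0,t]$, where its maximum is $t$. Writing
\[
 F(s)-F(s')=\frac{X(s)-X(s')}{r_0(s)}+X(s')\Big(\frac1{r_0(s)}-\frac1{r_0(s')}\Big),
\]
we see that for all $s,s'\in\mathcal E$,
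\[
 F(s)-F(s')\leq\sum_jc_j|s_j-s_j'|,\qquad c_j:=\frac2{\sqrt3}|\langle y,b_j\rangle|+tT\eta.
\]
These coefficients satisfy $\frac1n\sum_jc_j^2\leq(\frac2{\sqrt3}+\frac\pi4)^2\eta^2\leq4\eta^2$.

Let $s$ be a minimizer at $\theta$ and $-s'$ a minimizer at $\theta+\pi$. Adding the two instances of \eqref{eq:separate},
\begin{align*}
 2-k(\theta)-k(\theta+\pi)
 &\leq\sum_j\Big[\mu\big(s_jh_j+\omega(s_j)+s_j'h_j+\omega(s_j')\big)+c_j|s_j-s_j'|\Big]+2D(\theta)\\
 &\leq t\sum_j\big[G(h_j,c_j)+G(h_j,-c_j)\big]+2D(\theta).
\end{align*}
Average over $\theta$, using $G(h,-c)=G(-h,c)$ and Lemma~\ref{lem:one} with $a=|a_j|$. This gives
\begin{align*}
 \frac{1-\EE_\theta k}T
 &\leq(1-3\kappa)(\iota-0.29\delta)+\frac{3\kappa+\delta}{160}+\kappa(2.15-0.9\delta)+199\eta^2\\
 &=\iota-0.29\delta+\kappa(2.15-3\iota-0.03\delta)+\frac{3\kappa+\delta}{160}+199\eta^2\\
 &\leq\iota-(0.29-0.241-0.025)\delta+199\eta^2.
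\end{align*}
In the last line we used $\iota\geq2/\pi$ and $\kappa\leq\delta$. The result is at most $\iota-\delta/50+200\eta^2$, so Proposition~\ref{prop:circle} gives \eqref{eq:gain}.
\end{proof}

\section{Wide zones, upper tails, and high moments}
\label{sec:main}

Averaging over the circles gives a comparison with the configuration $(v_j)$ at every threshold.

\begin{theorem}[Comparison inequality]
\label{thm:master}
Let $n,d\geq3$, and let $x=(w,y)\in\RR^2\times\RR^{d-2}$ be either uniform on $\SS^{d-1}$ or standard Gaussian. For all unit vectors $u_1,\dots,u_n$ and all $t>0$,
\begin{multline*}
 \PP\Big[\min_j|\langle x,u_j\rangle|\geq t\Big]-\PP\Big[\min_j|\langle x,v_j\rangle|\geq t\Big]\\
 \geq\frac{nt\delta}{50}\,\EE\left[\frac{\one\{|w|\geq t/t_n\}}{|w|}\Big(1-\frac{10^4|y|^2}{(d-2)|w|^2}\Big)\right].
\end{multline*}
If $\delta=0$ and $\Sigma$ is not equivalent to $\Scos$, then the left-hand side is positive, provided in the spherical case that $t<t_n$.
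\end{theorem}

\begin{proof}
Conditionally on $|w|$, the second event has probability $1-\frac{2n}\pi\arcsin(t/|w|)$ if $|w|\geq t/t_n$, and zero otherwise. Apply Proposition~\ref{prop:translate} to the first event. When $|w|<t/t_n$, use $m\geq0$. When $|w|\geq t/t_n$, apply Proposition~\ref{prop:gain} to $m(t/|w|,1,y/|w|)$. Given $|w|$ and $|y|$, the direction of $y$ is uniform, so by \eqref{eq:pca} the conditional mean of $\frac1n\sum_j\langle y,b_j\rangle^2$ is $\delta|y|^2/(d-2)$. This proves the inequality.

If $\delta=0$, the lines $a_j^\perp$ divide the circle $\RR/\pi\mathbb Z$ of directions into arcs of lengths $\gamma_1,\dots,\gamma_n\geq0$ with sum $\pi$. For $|w|>t$, the conditional probability of the first event is
\[
 \frac1\pi\sum_i\Big(\gamma_i-2\arcsin\frac t{|w|}\Big)_+\geq\Big(1-\frac{2n}\pi\arcsin\frac t{|w|}\Big)_+.
\]
If $\Sigma$ is not equivalent to $\Scos$, then some $\gamma_i$ exceeds $\pi/n$. The inequality is then strict for all $|w|$ near $t/t_n$, an event of positive probability.
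\end{proof}

\begin{theorem}[Conjecture~\ref{conj:zone} for wide zones]
\label{thm:zone}
Let $n,d\geq3$ and
\[
 \frac{100}{\sqrt{10^4+d-2}}\cdot\frac\pi{2n}\leq\alpha\leq\frac\pi2.
\]
Then \eqref{eq:zone} holds for all $u_1,\dots,u_n\in\SS^{d-1}$. If also $\alpha<\frac\pi{2n}$, then equality holds exactly when their Gram matrix is equivalent to $\Scos$.
\end{theorem}

\begin{proof}
For $\alpha\geq\frac\pi{2n}$ the zones $Z(v_j,\alpha)$ cover the sphere, so assume $\alpha<\frac\pi{2n}$ and take $t=\sin\alpha$. By concavity of the sine, $100/\sqrt{10^4+d-2}\leq t/t_n<1$. On the sphere $|y|^2=1-|w|^2$, so $|w|>t/t_n$ implies $10^4|y|^2<(d-2)|w|^2$. The expectation in Theorem~\ref{thm:master} is therefore positive. Boundaries of zones have measure zero, so both assertions follow from that theorem by taking complements.
\end{proof}

\begin{theorem}[Conjecture~\ref{conj:gauss} for upper tails and high moments]
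\label{thm:gauss}
For every $n\geq3$ and every $n\times n$ correlation matrix $\Sigma$,
\begin{align*}
 \PP[M(\Scos)\geq t]&\leq\PP[M(\Sigma)\geq t]&&\text{for all }t\geq100\sin\frac\pi{2n},\\
 \EE[M(\Scos)^p]&\leq\EE[M(\Sigma)^p]&&\text{for all }p>10^4.
\end{align*}
Each of these inequalities is strict unless $\Sigma$ is equivalent to $\Scos$.
\end{theorem}

\begin{proof}
Realize $\Sigma$ as a Gram matrix in $\RR^n$, and take $x$ standard Gaussian in Theorem~\ref{thm:master}. Then $|w|$ has density $re^{-r^2/2}$ and is independent of $y$, and $\EE|y|^2=n-2$. So for every $t>0$,
\begin{equation}
\label{eq:tail}
 \PP[M(\Sigma)\geq t]-\PP[M(\Scos)\geq t]\geq\frac{nt\delta}{50}\int_{t/t_n}^\infty\Big(1-\frac{10^4}{r^2}\Big)e^{-r^2/2}\,dr.
\end{equation}
The integral is positive when $t\geq100t_n$.

For the moments, multiply \eqref{eq:tail} by $pt^{p-1}$ and integrate over $t>0$. Fubini's theorem and integration by parts give
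\begin{align*}
 \EE[M(\Sigma)^p]-\EE[M(\Scos)^p]
 &\geq\frac{pn\delta\,t_n^{p+1}}{50(p+1)}\int_0^\infty\big(r^{p+1}-10^4r^{p-1}\big)e^{-r^2/2}\,dr\\
 &=\frac{pn\delta\,t_n^{p+1}}{50(p+1)}\,(p-10^4)\int_0^\infty r^{p-1}e^{-r^2/2}\,dr.
\end{align*}
This proves both inequalities, with strictness when $\delta>0$. When $\delta=0$, strictness follows from the last assertion of Theorem~\ref{thm:master}.
\end{proof}

\section{All thresholds under a spectral condition}
\label{sec:norm}

When $\Sigma$ has no very large eigenvalue, we can afford to translate in all directions, using the Bang map of \cite{BP26} unchanged.

\begin{theorem}[Conjecture~\ref{conj:gauss} for $\|\Sigma\|\leq2n/\pi^2$]
\label{thm:norm}
Let $\Sigma$ be an $n\times n$ correlation matrix with $\|\Sigma\|\leq2n/\pi^2$. Then $\PP[M(\Scos)\geq t]<\PP[M(\Sigma)\geq t]$ for every $t>0$. In particular, $\EE[M(\Scos)^p]<\EE[M(\Sigma^\Delta)^p]$ for every $n\geq6$ and every $p>0$.
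\end{theorem}

\begin{proof}
Let $u_1,\dots,u_n\in\RR^n$ have Gram matrix $\Sigma$. Put $\beta:=2nt/\pi$ and $z_\epsilon:=t\sum_j\epsilon_ju_j$, so that $|z_\epsilon|^2\leq nt^2\|\Sigma\|\leq\beta^2/2$. For each $x$, let $\epsilon=\epsilon(x)$ maximize $|x+z_\epsilon|$, breaking ties in a fixed order. Changing the $j$th sign shows that $\epsilon_j\langle x+z_\epsilon,u_j\rangle\geq t$. Hence $x\mapsto x+z_{\epsilon(x)}$ is an injective piecewise translation into the set where all $|\langle\cdot,u_j\rangle|\geq t$. For $x\sim\N(0,I_n)$, a change of variables and Jensen's inequality give
\[
 \PP[M(\Sigma)\geq t]\geq\EE\,e^{-\langle x,z_{\epsilon(x)}\rangle-|z_{\epsilon(x)}|^2/2}\geq e^{-\beta^2/4}\,\EE\,e^{-t\sum_j|\langle x,u_j\rangle|}\geq e^{-\beta\sqrt{\pi/2}-\beta^2/4}.
\]

By Proposition 2.1 of \cite{Kun26}, $M(\Scos)$ has the law of $r\sin\theta$, where $r$ has density $re^{-r^2/2}$ and $\theta$ is independent and uniform on $[0,\frac\pi{2n}]$. Since $\sin\theta<\theta$,
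\[
 \PP[M(\Scos)\geq t]<\int_\beta^\infty(r-\beta)e^{-r^2/2}\,dr=e^{-\beta^2/2}L(\beta),\qquad L(\beta):=\int_0^\infty re^{-\beta r-r^2/2}\,dr.
\]
It remains to show that $\log L(\beta)\leq-\beta\sqrt{\pi/2}+\beta^2/4$. The two sides agree to first order at zero, so it suffices to prove $(\log L)''\leq\frac12$ for $\beta>0$.

Let $A:=-(\log L)'>0$ and $B:=(\log L)''$. These are the mean and variance of the density proportional to $re^{-\beta r-r^2/2}$. Integration by parts gives $B=2-\beta A-A^2$, and hence $B'=\beta B+A(2B-1)$. If $B\geq\frac12$ at some $\beta>0$, then $B$ increases from that point on. Since $A'=-B$, this would eventually make $A$ negative, which is impossible.

For the last assertion, note that $\|\Sigma^\Delta\|=n/(n-1)\leq2n/\pi^2$ when $n\geq6$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Related work}

The closest work is \cite{Kun26}, to which the matrix $\Scos$, both conjectures, and the link between them are due. Theorems~\ref{thm:gauss} and~\ref{thm:norm} remove the hypothesis of its conditional theorem in the ranges stated. Theorem~\ref{thm:norm} also adds all $n\geq6$ and $p>0$ to its counterexample to Conjecture 5.1 of \cite{Lit18}.

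Jiang and Polyanskii \cite{JP17} proved that zones covering a sphere have total width at least $\pi$, and they determined the equality cases. Ortega-Moreno \cite{OM21} and Zhao \cite{Zha22} gave polynomial proofs for equal widths. For $\alpha<\frac\pi{2n}$, these results say that the uncovered set is nonempty. Theorem~\ref{thm:zone} finds its least possible measure on an interval of $\alpha$ ending at $\frac\pi{2n}$, and its proof does not use them.

Optimizing over signs to find an uncovered point is Bang's idea \cite{Ban51}, and the version that maximizes a norm is Bogn\'ar's \cite{Bog61}. Bakaev and Polyanskii \cite{BP26} used the volume preservation of the resulting map to show that, among planks of a given total width, a single central plank covers the most of a ball. Proposition~\ref{prop:translate} and the first paragraph of the proof of Theorem~\ref{thm:norm} rest on that idea. Treating $k''+k$ as a radius of curvature and applying Wirtinger's inequality follows Hurwitz's classical approach to the planar isoperimetric inequality. For the companion problem on Gaussian maxima, where the simplex is optimal, see Mulgund \cite{Mul26}.

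\subsection{Remaining cases}

By Theorems~\ref{thm:gauss} and~\ref{thm:norm}, a counterexample to Conjecture~\ref{conj:gauss} would need both $t<100\sin\frac\pi{2n}$ and $\|\Sigma\|>2n/\pi^2$. The constant $10^4$ has not been optimized. All the thresholds in Section~\ref{sec:main} derive from it: Proposition~\ref{prop:gain} with $K$ in its place would give the tails $t\geq\sqrt K\sin\frac\pi{2n}$ and the moments $p>K$. No positive $K$ gives every threshold, so the full conjectures need an additional argument.

\end{document}
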